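\documentclass[leqno]{amsart}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{conjecture}[thm]{Conjecture}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qtq}[1]{\quad\text{#1}\quad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\let\Re=\undefined\DeclareMathOperator{\Re}{Re}
\let\Im=\undefined\DeclareMathOperator{\Im}{Im}

\begin{document}

\title{The most stably singular matrix in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Killip and Vi\c{s}an conjectured that the one-point density of Dyson Brownian motion at the origin is largest when all particles start from a common point, and predicted when that point is zero. We prove two results in this direction:

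(i) For every $\beta>0$, all maximizing initial data have this form, provided the number of particles exceeds a threshold depending on $\beta$.

(ii) For $\beta=1,2,4$, the whole conjecture holds in all sufficiently large dimensions. In particular, for large $n$, zero is the unique most stably singular real symmetric matrix. This identifies the best constant in the Wegner estimate for GOE perturbations in these dimensions.
\end{abstract}

\maketitle

\section{Introduction}

Which matrix $A$ is the most likely to be singular after the addition of Gaussian noise? This question was raised by Killip and Vi\c{s}an \cite{KV}. We answer it for large real symmetric, hermitian, and quaternion self-dual matrices.

Let $X$ be an $n\times n$ GOE, GUE, or GSE matrix, with density proportional to $\exp(-\frac12\tr X^2)$. The eigenvalues of $A+X$ are distributed as the time-one positions of Dyson Brownian motion,
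\begin{equation}\label{DBM}
d\lambda_j=dB_j+\tfrac\beta2\sum_{k\neq j}\frac{dt}{\lambda_j-\lambda_k},\qquad \lambda(0)=a,
\end{equation}
where $a\in\R^n$ lists the eigenvalues of $A$ and $\beta=1,2,4$, respectively. This diffusion is defined for all $\beta>0$; see \cite{CL}. We write $R_a(x)$ for its one-point function at time one, so that $\int R_a=n$. In the matrix cases, \cite[Lemma~3.1]{KV} gives
$$
\PP\bigl\{\|(A+X)^{-1}\|\geq\eps^{-1}\bigr\}=2\eps R_a(0)+o(\eps),
$$
and so the problem is to maximize $R_a(0)$.

Let us call $a$ \emph{scalar} if all its coordinates agree. For $\beta=2$, Killip and Vi\c{s}an found the best scalar $a$ by an argument of Sonin. They then proposed the following \cite[Conjecture~3.5]{KV}.

\begin{conjecture}\label{C}
If $\beta\leq1$ or $n$ is odd, then $a=0$ is the only maximizer of $R_a(0)$. Otherwise, there are exactly two maximizers; they are scalar, with common value $\pm x_{n,\beta}\neq0$.
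\end{conjecture}

Our main result excludes all non-scalar competitors when $n$ is large.

\begin{thm}\label{T:main}
For each $\beta>0$ there is an $n_0$ so that for all $n\geq n_0$,
$$
\sup_x R_a(x)<\sup_x R_0(x)\qquad\text{for every non-scalar $a\in\R^n$.}
$$
Moreover, $\sup_x R_0(x)=\bigl(\frac1\pi+o(1)\bigr)\sqrt{2n/\beta}$ as $n\to\infty$.
\end{thm}

As \eqref{DBM} is translation invariant, it follows that for $n\geq n_0$, maximizers of $R_a(0)$ exist and are scalar. In the classical cases we can also locate them.

\begin{thm}\label{T:classical}
For $\beta\in\{1,2,4\}$, Conjecture~\ref{C} holds for all sufficiently large $n$. In particular, for such $n$, every real symmetric $A$, and $X\sim{}$GOE,
\begin{equation}\label{Wegner}
\PP\bigl\{\|(A+X)^{-1}\|\geq\eps^{-1}\bigr\}\leq\E\,\#\{\text{eigenvalues of $A+X$ in }[-\eps,\eps]\}\leq2\eps R_0(0)
\end{equation}
for all $\eps>0$. The constant $R_0(0)$ cannot be lowered in either bound.
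\end{thm}

Bounds like \eqref{Wegner} originate in the smoothed analysis of Sankar, Spielman, and Teng \cite{SST}. The correct order of magnitude, $R_a\lesssim\sqrt n$, was obtained for GOE and GUE by Aizenman, Peled, Schenker, Shamis, and Sodin \cite{APSSS}, with an unspecified constant. For GUE, there is earlier work based on determinantal formulas: that of Shcherbina \cite{Shch} yields the asymptotically sharp constant for deformations of bounded rescaled norm, while Pchelin \cite{Pch} gives a bound for all $A$. The constant $1/\pi$ is the one familiar from free convolution \cite{Biane}. To our knowledge, even the asymptotic bound in Theorem~\ref{T:main}, uniformly in $a$, is new for GOE. For non-hermitian noise, zero is known to be extremal by a monotone coupling of singular values \cite{BKMS}. Eigenvalues behave differently, as the even dimensions in Conjecture~\ref{C} show.

An asymptotic formula for $R_a$ cannot single out the maximizers, since $a$ may be arbitrarily close to a scalar. We use an exact identity instead. At a critical point in $x$, the derivative of $R_{ta}$ in $t$ is a negative multiple of a covariance; see \eqref{cov}. This covariance is a variance plus a correction involving
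\begin{equation}\label{f}
f(a):=\E_a\prod_{k}|\lambda_k|^\beta .
\end{equation}
The FKG inequality lets us compare the correction with the variance, however small the latter may be. For this we need only rough information about two derivatives of $\log f$.

Section~\ref{S:2} collects exact formulas. Section~\ref{S:3} proves a local law, which is used in Section~\ref{S:4} to study $f$. Theorem~\ref{T:main} is proved in Section~\ref{S:5}, and Theorem~\ref{T:classical} in Section~\ref{S:6}.

Throughout, $\theta=\beta/2$ and $n$ is larger than some constant depending on $\beta$. Implicit constants depend only on $\beta$ and on the exponents of any $L^q$ norms involved. For $t\in\R$, the vector $a+t$ is obtained by adding $t$ to each coordinate, and $D=\sum_j\partial_{a_j}$. We write $a^j$ for $a$ with its $j$th coordinate deleted.

\section{Adding one particle}\label{S:2}

We first recall some facts from Dunkl theory; see \cite{Rosler}. Let $\Delta(\lambda)=\prod_{j<k}(\lambda_k-\lambda_j)$ and let $s_{jk}$ exchange $\lambda_j$ and $\lambda_k$. The operators
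$$
\mathcal T_j=\partial_j+\theta\sum_{k\neq j}\frac{1-s_{jk}}{\lambda_j-\lambda_k}
$$
are antisymmetric with respect to $|\Delta|^\beta d\lambda$. The Dunkl kernel $E(a,\lambda)$ is the entire solution to $\mathcal T_jE=a_jE$ with $E(a,0)=1$. As a function of $\lambda$, it is the Laplace transform of a probability measure on the convex hull of the permutations of $a$.

The Bessel function $B(a,\lambda)$ is the average of $E$ over permutations of $\lambda$. Thus $\log B(a,\cdot)$ is convex, with bounded first and second derivatives. In addition, $B(a,\lambda)=B(\lambda,a)$, $B(ta,\lambda)=B(a,t\lambda)$, and
\begin{equation}\label{B}
B(a,\lambda+t)=e^{t\sum a_j}B(a,\lambda),\qquad \nabla_\lambda\cdot\bigl(|\Delta|^\beta\nabla_\lambda B\bigr)=|a|^2|\Delta|^\beta B .
\end{equation}
When listed in random order, the particles of \eqref{DBM} at time one have density
\begin{equation}\label{p}
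p_a(\lambda)=c_n\,e^{-(|a|^2+|\lambda|^2)/2}B(a,\lambda)|\Delta(\lambda)|^\beta .
\end{equation}

Given a probability vector $w$, let $a[w]\in\R^{n-1}$ list the eigenvalues of the compression of $\diag(a)$ to the orthogonal complement of $(\sqrt{w_1},\ldots,\sqrt{w_n})$. These interlace the coordinates of $a$ and have sum $\sum a_j-w\cdot a$. Writing $\E_w$ for expectation under the Dirichlet$(\theta,\ldots,\theta)$ law, we have the branching rule \cite{GK,OO}:
\begin{equation}\label{branch}
B\bigl(a,(x,\mu)\bigr)=\E_w\bigl[e^{x\,w\cdot a}B(a[w],\mu)\bigr]\qquad(x\in\R,\ \mu\in\R^{n-1}).
\end{equation}

The following construction is known; see the appendix of \cite{For}. Fix $j$ and take independent $\mu\sim p_{a^j}$, $Z\sim N(0,1)$, and $\gamma_1,\ldots,\gamma_{n-1}\sim\text{Gamma}(\theta)$. Set
$$
M=\begin{pmatrix}a_j+Z&\sqrt\gamma^{\,T}\\ \sqrt\gamma&\diag(\mu)\end{pmatrix}.
$$
Let $\lambda_k$ be the eigenvalues of $M$, in random order, and let $w_k$ be the squared first components of the normalized eigenvectors.

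\begin{lmm}\label{L:border}
With respect to the product of Lebesgue measure and the Dirichlet law, $(\lambda,w)$ has density
\begin{equation}\label{joint}
c_n\,e^{-(|a|^2+|\lambda|^2)/2}|\Delta(\lambda)|^\beta\,e^{a_j\,w\cdot\lambda}B(a^j,\lambda[w]).
\end{equation}
In particular, $\lambda\sim p_a$.
\end{lmm}

\begin{proof}
When $a=0$, this is the tridiagonal model of \cite{DE} with its lower block diagonalized. Passing to general $a$ multiplies the law of $M$ by $e^{a_jM_{11}-|a|^2/2}B(a^j,\mu)$. Now $M_{11}=w\cdot\lambda$ and $\mu=\lambda[w]$. The last claim follows from \eqref{branch}.
\end{proof}

Define $G(z)=\sum_k(\lambda_k-z)^{-1}$ and $G^\mu(z)=\sum_l(\mu_l-z)^{-1}$, as well as
\begin{equation}\label{g}
g_j(z)=\sum_k\frac{w_k}{\lambda_k-z}=\Bigl(a_j+Z-z-\sum_l\frac{\gamma_l}{\mu_l-z}\Bigr)^{-1}=\frac{\prod_l(\mu_l-z)}{\prod_k(\lambda_k-z)}.
\end{equation}
Note that $g_j'/g_j=G-G^\mu$. Although $\mu$ and $w$ depend on $j$, the law of $\lambda$ does not. For matrices, the next lemma just says that the trace of the resolvent is the sum of its diagonal entries.

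\begin{lmm}\label{L:trace}
Off the spectrum, $G(z)=\sum_j\E[g_j(z)\,|\,\lambda]$.
\end{lmm}

\begin{proof}
We compare two ways of distinguishing one coordinate $y$ of $\lambda$. In the first, $\lambda$ has the density \eqref{p} with $E$ in place of $B$, and $y=\lambda_j$. In the second, we use $M$ and take $y=\lambda_k$ with probability $w_k$. The unordered particles have the same law in both. We claim that in both cases
\begin{equation}\label{Stein}
\E\Bigl[\varphi+\frac{z-a_j+\theta G(z)}{y-z}\,\varphi\Bigr]=\E\Bigl[\frac{\partial\varphi}{y-z}-\frac{(1-\theta)\varphi}{(y-z)^2}\Bigr]
\end{equation}
for $\Im z>0$ and all symmetric polynomials $\varphi(\lambda)$. Here $\partial$ acts on the distinguished coordinate.

In the first case, $\E[(\lambda_j-a_j)\Phi]=\E[\mathcal T_j\Phi]$ and we take $\Phi=\varphi/(\lambda_j-z)$. In the second case, we integrate by parts in $Z$ and $\gamma$, using $\E[\gamma_lF]=\E[\theta F+\gamma_l\partial_{\gamma_l}F]$. By \eqref{g}, this gives
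$$
\E\bigl[(1+(z-a_j)g_j)\varphi\bigr]=\E\bigl[\mathcal Y(g_j\varphi)-\theta G^\mu g_j\varphi\bigr],\qquad
\mathcal Y=\partial_Z-\sum_l\frac{\gamma_l}{\mu_l-z}\,\partial_{\gamma_l}.
$$
We have $\partial_Z\lambda_k=w_k$ and $\partial_{\gamma_l}\lambda_k=w_k/(\lambda_k-\mu_l)$. Hence
$$
g_j\,\mathcal Y\lambda_k=\frac{w_k}{\lambda_k-z},\qquad \mathcal Yg_j=-g_j',\qquad G^\mu g_j=Gg_j-g_j',
$$
and \eqref{Stein} follows.

Now expand \eqref{Stein} as $z\to i\infty$. This expresses $\E[y^{m+1}\varphi]$ through moments of the same type and lower total degree. By induction, all moments $\E[y^m\varphi]$ agree in the two models. Summing over $j$ in the first model, we deduce that $\sum_j\E[\sum_kw_k\lambda_k^m\,|\,\lambda]=\sum_k\lambda_k^m$ for all $m\geq0$. This proves the lemma.
\end{proof}

\section{A local law}\label{S:3}

We write $\PP$ for the law above and define
$$
d\Q=f(a)^{-1}\prod_k|\lambda_k|^\beta\,d\PP .
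$$
The symbol $\Q$ also denotes the corresponding expectation. Lemma~\ref{L:trace} holds equally under $\Q$. All estimates in this section are valid under both measures and for every $1\leq q<\infty$. The method is the usual one of self-consistent equations and descent in scale; cf. \cite{ESY}.

For $z=x+i\eta$ with $\eta>0$, define $\omega$, $v$, and $\eps_j$ by
$$
\omega=z+\theta G(z),\qquad v=\Im\omega,\qquad 1/g_j(z)=a_j-\omega+\eps_j .
$$

\begin{lmm}\label{L:self}
For each $q$ there is a $K\geq1$ so that, with $\Omega=\{v\eta\geq K\}$,
\begin{equation}\label{self1}
\bigl\|\eps_j\,(v/\eta+\eta^{-2})^{-1/2}\bigr\|_q+\|1_\Omega\, v g_j\|_q\lesssim1
\end{equation}
uniformly in $a$, $j$, and $z$. Moreover, there is a random variable $\Xi$ with $\|\Xi\|_q\lesssim1$ so that
\begin{equation}\label{self2}
\Bigl|G(z)-\sum_j\frac1{a_j-\omega}\Bigr|\leq\frac{n\,\Xi}{v\sqrt{v\eta}}\qquad\text{on $\Omega$.}
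\end{equation}
\end{lmm}

\begin{proof}
We condition on $\mu$ and first work under $\PP$. Put $\tilde v=\eta+\theta\Im G^\mu(z)$. As $|g_j'|\leq|g_j|/\eta$, we have $|G-G^\mu|\leq1/\eta$, and so $|v-\tilde v|\leq\theta/\eta$. By \eqref{g},
$$
\eps_j=\theta(G-G^\mu)+Z-\sum_l\frac{\gamma_l-\theta}{\mu_l-z}.
$$
The last two terms together have mean zero and variance $\tilde v/\eta$. All $L^r$ norms, $0<r<\infty$, of an affine combination of $Z$ and the $\gamma_l$ are comparable, uniformly in the coefficients; this follows from the Marcinkiewicz--Zygmund and H\"older inequalities. The bound on $\eps_j$ follows.

Next, $|g_j|\leq1/\Lambda$, where $\Lambda=\eta+\sum c_l\gamma_l$ and $c_l=\eta|\mu_l-z|^{-2}\leq1/\eta$. By concavity of the logarithm,
$$
\E[e^{-t\Lambda}\,|\,\mu]=e^{-t\eta}\prod_l(1+tc_l)^{-\theta}\leq(1+t/\eta)^{-\eta\tilde v}.
$$
Integrating against $t^{q-1}dt$ gives $\E[\Lambda^{-q}|\mu]\lesssim\tilde v^{-q}$ once $\eta\tilde v\geq2q$. This proves \eqref{self1} under $\PP$.

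Let $\xi=1/g_j(0)$, which is affine in $(Z,\gamma)$. Given $\mu$, the density of $\Q$ with respect to $\PP$ is $|\xi|^\beta/\E[|\xi|^\beta|\mu]$. By the comparability of norms, this is uniformly bounded in conditional $L^2$. Thus \eqref{self1} passes to $\Q$ by Cauchy--Schwarz.

Finally, $|g_j-(a_j-\omega)^{-1}|\leq|\eps_jg_j|/v$. So \eqref{self2} follows from Lemma~\ref{L:trace} and \eqref{self1} with exponent $2q$.
\end{proof}

On $\Omega$, \eqref{self2} gives $v(v-\eta)\leq\theta n(1+\Xi)$, while off $\Omega$ we have $v\leq K/\eta$. Consequently, for \emph{every} $a$ and $x$,
\begin{equation}\label{upper}
\|\Im G(x+i\eta)\|_q\lesssim\sqrt n\qquad\text{whenever }n^{-1/2}\leq\eta\leq1 .
\end{equation}
In particular, if $|I|\geq n^{-1/2}$, then the number of particles in the interval $I$ is $O(\sqrt n\,|I|)$ in $L^q$.

More can be said when $a$ is close to zero in the following weak sense:
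$$
d(a):=\tfrac1n\sum_j\min\bigl(1,|a_j|/\sqrt n\bigr).
$$

\begin{lmm}\label{L:local}
There is a $\delta>0$, depending only on $\beta$, with the following property. Suppose $d(a)\leq\delta$ and $|x|\leq1$. Then there is a random $\eta_*\geq n^{-1/2}$ with $\|\eta_*\|_q\lesssim n^{-1/2}$ so that $v(x+i\eta)\geq\frac18\sqrt{\theta n}$ for all $\eta\geq\eta_*$. Moreover, for $n^{-1/2}\leq\eta\leq1$,
\begin{equation}\label{local}
\|g_j(z)\|_q\lesssim n^{-1/2}\qtq{and}\bigl\|G(z)-i\sqrt{n/\theta}\,\bigr\|_q\lesssim\sqrt n\,\bigl[d(a)+(\eta\sqrt n)^{-1/2}\bigr].
\end{equation}
\end{lmm}

\begin{proof}
Both $F=\omega$ and $F=g_j$ map the upper half-plane to itself, so $|F'|\leq\Im F/\eta$. Therefore $\Im F/\eta$ and $|F|/\eta$ are non-increasing in $\eta$, while $\eta|F|$ is non-decreasing.

Let $\eta_*$ be the least number $2^mn^{-1/2}$, $m\geq0$, with the stated property; it exists because $v\geq\eta$. Suppose $\eta\geq C_qn^{-1/2}$, with $C_q$ so large that $\{\eta_*\leq\eta\}\subseteq\Omega$. On $\{\eta_*\leq\eta\}$, we have $|\sum_j(a_j-\omega)^{-1}+n/\omega|\lesssim\sqrt n\,d(a)$. We also have
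$$
|\omega-i\sqrt{\theta n}|\leq|\omega+\theta n/\omega|=|z+\theta(G+n/\omega)|.
$$
So \eqref{self2} yields
\begin{equation}\label{step}
|\omega-i\sqrt{\theta n}|\leq|z|+C\sqrt n\,\bigl[d(a)+(\eta\sqrt n)^{-1/2}\Xi\bigr]\qquad\text{on }\{\eta_*\leq\eta\},
\end{equation}
where $C$ depends only on $\beta$.

If $\eta_*=\eta$, then minimality and the monotonicity of $v/\eta$ give $\eta\leq v<\frac14\sqrt{\theta n}$. For small $\delta$, \eqref{step} then forces $\Xi\gtrsim(\eta\sqrt n)^{1/2}$. As $q$ is arbitrary, the probability that $\eta_*=2^mn^{-1/2}$ decays faster than any power of $2^{-m}$.

Now let $n^{-1/2}\leq\eta\leq1$. On $\{\eta_*=2^mn^{-1/2}\}$ we use $|F(x+i\eta)|\leq C_q2^m|F(x+iC_q2^m\eta)|$, and estimate the right side by \eqref{self1} or \eqref{step}. H\"older's inequality and summation over $m$ give $\|g_j\|_q\lesssim n^{-1/2}$ and $\|\omega\|_q\lesssim\sqrt n$. The latter proves the bound on $G$ when $\eta<C_qn^{-1/2}$. For larger $\eta$, it disposes of the event $\{\eta_*>\eta\}$, and \eqref{step} handles the complement.
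\end{proof}

\section{Sliding the spectrum}\label{S:4}

In this section all norms and covariances are taken under $\Q$. Put $T=\sum_k(\lambda_k-a_k)$. By \eqref{B}, replacing $a$ by $a+t$ multiplies \eqref{joint} by $e^{tT-nt^2/2}$. Therefore
\begin{equation}\label{mgf}
\Q[e^{tT}]=e^{nt^2/2}\,\frac{f(a+t)}{f(a)}\qtq{and}\Var T=n+D^2\log f .
\end{equation}
Moreover, $f=\E[|\xi|^\beta\prod_l|\mu_l|^\beta]$ with $\xi=1/g_j(0)$. Differentiating, we find
\begin{equation}\label{df}
\partial_j\log f=\beta\,\Q[g_j(0)]\qtq{and}D\partial_j\log f=\beta\Cov(g_j(0),T).
\end{equation}

Our first estimate is an instance of the Mermin--Wagner argument \cite{MW}: it costs little to translate the distant particles while holding those near the origin still. Let $V:\R\to[0,1]$ be smooth and even, with $V=1$ on $[-n^{-1/4},n^{-1/4}]$, with $V=0$ off $[-1,1]$, and with $|V'(y)|\lesssim(|y|\log n)^{-1}$. Put $W=1-V$ and
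$$
\mathcal X=\sum_kW(\lambda_k)\partial_{\lambda_k},
$$
acting on functions of $(\lambda,w)$. Writing $e^{-H}$ for the density of $(\lambda,w)$ under $\Q$, we set $J=\mathcal XH-\sum_kW'(\lambda_k)$. Then
\begin{equation}\label{ibp}
\Q[\mathcal X\Phi]=\Q[J\Phi].
\end{equation}
There are no boundary terms, because $\mathcal X$ is tangent to the hyperplanes $\lambda_k=\lambda_l$ and $\lambda_k=0$.

\begin{lmm}\label{L:MW}
For every $a\in\R^n$,
$$
0\leq\Var(T-J)\leq D^2\log f(a)+Cn/\log n .
$$
\end{lmm}

\begin{proof}
By Davis's theorem \cite{Davis}, a symmetric convex function of the eigenvalues is a convex function of the matrix. Thus $\log B(a^j,\lambda[w])$ is convex in $\lambda$. It is also Lipschitz and, by the same theorem, has bounded Hessian. So $J$ and its first derivatives grow at most polynomially.

Write $W_k=W(\lambda_k)$ and $\vec W=(W_1,\ldots,W_n)$. Using \eqref{ibp}, and then its analogue with $WW'$ in place of $W$, we obtain
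$$
\Q[J^2]=\Q[\mathcal XJ]=\Q\Bigl[\vec W\cdot(\nabla^2_\lambda H)\vec W+\sum_kW'(\lambda_k)^2\Bigr].
$$
The Bessel factor contributes negatively to $\nabla^2_\lambda H$. Hence
$$
\Q[J^2]\leq\Q\Bigl[\sum_kW_k^2+\beta\sum_k\frac{W_k^2}{\lambda_k^2}+(1+\theta)\sum_{k,l}\Bigl(\frac{W_k-W_l}{\lambda_k-\lambda_l}\Bigr)^2\Bigr],
$$
where the diagonal quotients are understood as derivatives.

By \eqref{upper} with $\eta=n^{-1/4}$, the second sum has mean $O(n^{3/4})$. For the third, let $I_0=[-\eta,\eta]$ and $I_m=\{2^{m-1}\eta<|y|\leq2^m\eta\}$. Suppose $\lambda_k\in I_m$ and $\lambda_l\in I_{m'}$ with $m\leq m'$. The quotient is then $O\bigl((1+m'-m)/(2^{m'}\eta\log n)\bigr)$, and it vanishes unless $m\lesssim\log n$. By \eqref{upper}, the expected number of such pairs is $O(2^{m+m'}\eta^2n)$. So the third sum has mean
$$
\lesssim\frac{n}{\log^2n}\sum_{m\lesssim\log n}\ \sum_{m'\geq m}(1+m'-m)^22^{m-m'}\lesssim\frac n{\log n}.
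$$

Lastly, $\Q[J]=0$ and $\Cov(T,J)=\Q\sum W_k$ by \eqref{ibp}. Combining these facts with \eqref{mgf},
$$
\Var(T-J)\leq D^2\log f+\Q\sum_kV(\lambda_k)^2+Cn/\log n .
$$
The middle term is $O(\sqrt n)$ by \eqref{upper}.
\end{proof}

We now fix exponents $p$ and $r$ with $1<p<2$ and $\max(p,\beta)<r<1+\beta$.

\begin{lmm}\label{L:grad}
If $d(a)\leq\delta/2$, then $\|g_j(0)\|_r\lesssim n^{-1/2}$, $\|T\|_q\lesssim\sqrt n$ for all $q<\infty$, and
\begin{equation}\label{grad}
\Bigl|\partial_j\log f(a)-\frac{\beta a_j}{a_j^2+n}\Bigr|\lesssim\frac{\sqrt n}{a_j^2+n}.
\end{equation}
\end{lmm}

\begin{proof}
Suppose first only that $d(a)\leq\delta$. Under $\PP$ and given $\mu$, the characteristic function of $\xi$ at $t>0$ has modulus
$$
e^{-t^2/2}\prod_l(1+t^2/\mu_l^2)^{-\theta/2}\leq e^{-t\tilde v(it)/2},
$$
with $\tilde v$ as in the proof of Lemma~\ref{L:self}. So the conditional density of $\xi$ is at most $\kappa=\int_0^\infty e^{-t\tilde v(it)/2}dt$. Since $t\tilde v\geq tv-\theta$, Lemma~\ref{L:local} with $x=0$ gives $\kappa\lesssim\eta_*$. As $0<r-\beta<1$,
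$$
\Q\bigl[|\xi|^{-r}\,\big|\,\mu\bigr]=\frac{\E[|\xi|^{\beta-r}|\mu]}{\E[|\xi|^\beta|\mu]}\lesssim\frac{\kappa^{r-\beta}}{\kappa^{-\beta}}=\kappa^r .
$$
This proves $\|g_j(0)\|_r\lesssim n^{-1/2}$. By Lemma~\ref{L:trace} and \eqref{df}, we deduce that
\begin{equation}\label{Lip}
\|G(0)\|_r+|D\log f(a)|\lesssim\sqrt n\qquad\text{whenever }d(a)\leq\delta .
\end{equation}
If $d(a)\leq\delta/2$, then \eqref{Lip} and \eqref{mgf} give $\Q[e^{\pm T/\sqrt n}]\lesssim1$, which bounds $T$.

Next we control the particles closest to the origin, by showing that
\begin{equation}\label{Sigma}
\|\Sigma\|_p\lesssim\sqrt n\qtq{where}\Sigma^2=\sum_k\lambda_k^{-2}.
\end{equation}
In the direction $(1,\ldots,1)$, the derivative of $G(0)$ is $-\Sigma^2$, and the logarithmic derivative of the density of $\lambda$ is $\beta G(0)-T$. We integrate by parts in this direction against $G(0)U^{p-2}$, where $U^2=n+G(0)^2$. The boundary terms at $\lambda_k=0$ vanish because $p<1+\beta$. This yields
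$$
(p-1)\,\Q[U^{p-2}\Sigma^2]\leq\Q\bigl[U^{p-1}|\beta G(0)-T|\bigr]\lesssim n^{p/2}.
$$
As $\Q[\Sigma^p]\leq\Q[U^{p-2}\Sigma^2]^{p/2}\,\Q[U^p]^{1-p/2}$, we obtain \eqref{Sigma}.

Now take $z=i\eta$ with $\eta=n^{-1/2}$. By \eqref{self1} and \eqref{local}, both $\omega$ and $\eps_j$ are $O(\sqrt n)$ in every $L^q$. Consider the identity
$$
(a_j-i\sqrt n)g_j(z)=1+(\omega-\eps_j-i\sqrt n)g_j(z).
$$
Together with \eqref{local}, it gives $\|g_j(z)\|_q\lesssim(a_j^2+n)^{-1/2}$. Using it a second time,
$$
\bigl\|g_j(z)-(a_j-i\sqrt n)^{-1}\bigr\|_q\lesssim\frac{\sqrt n}{a_j^2+n}.
$$
In particular, $\Im g_j(z)$ obeys the same bound. Finally, $|g_j(0)-\Re g_j(z)|\leq\eta\,\Sigma\Im g_j(z)$. So \eqref{grad} follows from \eqref{df}, \eqref{Sigma}, and H\"older's inequality.
\end{proof}

\begin{lmm}\label{L:mixed}
Along any sequence with $n\to\infty$ and $d(a)\to0$, we have
$$
\max_j|\partial_jD\log f(a)|\to0 .
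$$
\end{lmm}

\begin{proof}
We first show that $D^2\log f(a)=o(n)$. Let $\phi_n(t)=\log f(a+t/\sqrt n)-\log f(a)$. These functions are locally equi-Lipschitz by \eqref{Lip}, and $\phi_n''\geq-o(1)$ by Lemma~\ref{L:MW}. Thus every subsequential limit $\phi$ is convex.

Fix $t\in\R$ and $L\geq1$. Put $\eta=L/\sqrt n$ and $\tau=(t'-t)/\sqrt n$ with $|t'|\leq L$. Let $\Q'$ be the measure $\Q$ associated to $a+t/\sqrt n$. By translation invariance and Jensen's inequality,
\begin{align*}
\phi_n(t')-\phi_n(t)&\geq\beta\,\Q'\sum_k\log\frac{|\lambda_k+\tau|}{|\lambda_k|}\\
&\geq\beta\,\Q'\Bigl[\sum_k\log\frac{|\lambda_k+\tau|}{|\lambda_k+\tau-i\eta|}+\int_0^\tau\Re G(i\eta-y)\,dy\Bigr].
\end{align*}
We average over $t'\in[-L,L]$. The average of the sum is at least $-C\eta\Im G(t/\sqrt n+i\eta)$, which has mean at least $-CL$ by \eqref{upper}. The integral is controlled by \eqref{local}. In the limit,
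$$
\phi(t)\leq\frac1{2L}\int_{-L}^L\phi+CL+C(|t|+L)L^{-1/2}.
$$
As $L$ is arbitrary, $\limsup_{|t|\to\infty}\phi(t)/|t|\leq0$. Being convex, $\phi$ is therefore constant, and so $\phi\equiv0$.

By \eqref{mgf}, the moment generating function of $T/\sqrt n$ thus converges to $e^{t^2/2}$. Hence $\Var T=n+o(n)$, that is, $D^2\log f(a)=o(n)$. Lemma~\ref{L:MW} now gives $\Var(T-J)=o(n)$, uniformly in $j$.

Let $F=\sqrt n\,g_j(0)$ and $\Phi=L\tanh(F/L)$. By Lemma~\ref{L:grad}, $F$ is bounded in $L^r$. So $\|F-\Phi\|_p$, and with it $n^{-1/2}\Cov(F-\Phi,T)$, tends to zero as $L\to\infty$, uniformly in $n$ and $j$. On the other hand, \eqref{ibp} gives
$$
\Cov(\Phi,T)=\Cov(\Phi,T-J)+\Q[\mathcal X\Phi].
$$
For fixed $L$, the first term is $o(\sqrt n)$. For the second, we take $\eta=n^{-1/4}$ and observe that
$$
|\mathcal X\Phi|\leq\sqrt n\sum_k\frac{w_kW(\lambda_k)}{\lambda_k^2}\leq\frac{2\sqrt n}\eta\Im g_j(i\eta).
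$$
This has mean $O(n^{1/4})$ by \eqref{local}. Thus $\Cov(g_j(0),T)\to0$, and the lemma follows from \eqref{df}.
\end{proof}

\section{Maximizers are scalar}\label{S:5}

In this section, $f$ denotes the function \eqref{f} for $n-1$ particles. Inserting \eqref{branch} into \eqref{p} and integrating out all particles but one, we obtain
\begin{equation}\label{R}
R_a(x)=c_n'\,e^{-(|a|^2+x^2)/2}\,\E_w\bigl[e^{x\,w\cdot a+|b|^2/2}f(b-x)\bigr]\qtq{where}b=a[w].
\end{equation}
We first show that any competitor must be close to a scalar in the weak sense of Section~\ref{S:3}.

\begin{lmm}\label{L:near}
As $n\to\infty$, we have $\sup R_0=(\frac1\pi+o(1))\sqrt{n/\theta}$. Moreover, $d(a)\to0$ along any sequence with $n\to\infty$ and $R_a(0)=\sup R_a\geq\sup R_0$.
\end{lmm}

\begin{proof}
Applying \eqref{local} under $\PP$, with $a=0$ and $z=i$, gives
$$
\sup R_0\geq\tfrac1\pi\E\Im G(i)=\bigl(\tfrac1\pi+o(1)\bigr)\sqrt{n/\theta}.
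$$

Now suppose that $R_a(0)=\sup R_a$. Mixtures of log-convex functions are log-convex. So Lemma~\ref{L:MW} and \eqref{R} show that $\log R_a(x)+Cnx^2/\log n$ is convex. As $R_a'(0)=0$, it follows that $R_a(x)\geq R_a(0)e^{-Cnx^2/\log n}$. Choosing $\eta=n^{-1/2}(\log n)^{1/4}$, we deduce that
\begin{equation}\label{Poisson}
\E\Im G(i\eta)=\int\frac{\eta\,R_a(x)}{x^2+\eta^2}\,dx\geq(\pi-o(1))R_a(0).
\end{equation}

Let $\zeta=\omega(i\eta)/\sqrt{\theta n}$ and $\alpha_j=a_j/\sqrt{\theta n}$. By \eqref{self2}, outside an event of probability $o(1)$, either $\Im\zeta\leq\frac12$ or
\begin{equation}\label{Pastur}
\zeta=\frac1n\sum_j\frac1{\alpha_j-\zeta}+o(1).
\end{equation}
In both cases $\Im\zeta\leq1+o(1)$. As $\Im\zeta$ is bounded in $L^2$ by \eqref{upper}, we get $\E\Im\zeta\leq1+o(1)$. Then \eqref{Poisson} gives $R_a(0)\leq(\frac1\pi+o(1))\sqrt{n/\theta}$. Applied to scalar $a$, this completes the first claim.

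If also $R_a(0)\geq\sup R_0$, then $\E\Im\zeta\to1$, and so $\Im\zeta\to1$ in probability. We may thus choose realizations that obey \eqref{Pastur} and $\Im\zeta\to1$. The imaginary part of \eqref{Pastur} then forces $\frac1n\sum_j\min(1,|\alpha_j-\Re\zeta|)\to0$. Given this, the real part forces $\Re\zeta\to0$. Hence $d(a)\to0$.
\end{proof}

The next lemma is the exact part of the argument. It has no error term.

\begin{lmm}\label{L:contract}
There are $\delta_1>0$ and $n_1$, depending only on $\beta$, so that if $n\geq n_1$, $d(a)\leq\delta_1$, $a$ is not scalar, and $R_a'(0)=0$, then
$$
\tfrac{d}{dt}R_{ta}(0)\big|_{t=1}<0 .
$$
\end{lmm}

\begin{proof}
By \eqref{B} and \eqref{p},
$$
\tfrac d{dt}p_{ta}\big|_{t=1}=\bigl(\lambda\cdot\nabla_\lambda\log B-|a|^2\bigr)p_a=-\nabla_\lambda\cdot\bigl(p_a\nabla_\lambda\log B\bigr).
$$
We integrate out $\lambda_2,\ldots,\lambda_n$, computing $\partial_{\lambda_1}B$ from \eqref{branch}. This gives
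$$
\tfrac d{dt}R_{ta}(x)\big|_{t=1}=-\partial_x\Bigl[R_a(x)\int w\cdot a\,d\nu_x\Bigr],
$$
where $\nu_x$ is the Dirichlet law tilted by the integrand in \eqref{R}. Put $\nu=\nu_0$, $\ell=\sum_ib_i$, and $h=D\log f(b)$. Recalling that $\ell+w\cdot a$ is constant and that $R_a'(0)=0$, we obtain
\begin{equation}\label{cov}
\tfrac d{dt}R_{ta}(0)\big|_{t=1}=-R_a(0)\bigl[\Var_\nu\ell+\Cov_\nu(\ell,h)\bigr].
\end{equation}

Let $\alpha_0<\cdots<\alpha_m$ be the distinct values taken by $a$, with multiplicities $k_0,\ldots,k_m$. By hypothesis, $m\geq1$. The vector $b$ consists of $k_i-1$ copies of each $\alpha_i$, together with points $y_i\in(\alpha_{i-1},\alpha_i)$ for $1\leq i\leq m$. Under the Dirichlet law, $y$ has the Dixon--Anderson density \cite{Anderson}, which is proportional to
$$
\prod_{i<l}(y_l-y_i)\prod_{i,l}|y_i-\alpha_l|^{\theta k_l-1}.
$$
In particular, $\Var_\nu\ell>0$. By interlacing, $d(b)\lesssim d(a)$ for every $y$ in this box. So Lemmas~\ref{L:grad} and~\ref{L:mixed} apply throughout the box.

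Let $\tilde\nu$ be defined like $\nu$, but with $f(b)$ replaced by $\prod_i(b_i^2+n-1)^\theta$. We integrate \eqref{grad} in one coordinate at a time. The intervals $(\alpha_{i-1},\alpha_i)$ are disjoint, and the right side of \eqref{grad} has integral $\pi$ over $\R$. Hence
$$
C_0^{-1}\leq\frac{d\nu}{d\tilde\nu}\leq C_0,
$$
with $C_0$ depending only on $\beta$. As observed by Holley and Stroock \cite{HS}, variances under the two measures then agree up to a factor $C_0$.

The density of $\tilde\nu$ is $\prod_{i<l}(y_l-y_i)$ times a product of functions of one variable. It is therefore log-supermodular on the box. By the FKG inequality \cite{KR}, any two coordinatewise non-decreasing functions of $y$ have non-negative covariance under $\tilde\nu$.

Take $\eps=1/(2C_0)$. By Lemma~\ref{L:mixed}, we can choose $\delta_1$ and $n_1$ so that $|\partial_{y_i}h|\leq\eps$ on the box. Both $\eps\ell+h$ and $\eps\ell-h$ are then non-decreasing, so
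$$
0\leq\Cov_{\tilde\nu}(\eps\ell+h,\eps\ell-h)=\eps^2\Var_{\tilde\nu}\ell-\Var_{\tilde\nu}h .
$$
It follows that $\Var_\nu h\leq C_0^2\eps^2\Var_\nu\ell=\frac14\Var_\nu\ell$. By Cauchy--Schwarz, the bracket in \eqref{cov} is at least $\frac12\Var_\nu\ell>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
The asymptotics of $\sup R_0$ were found in Lemma~\ref{L:near}. Suppose, for arbitrarily large $n$, that there is a non-scalar $a$ with $\sup R_a\geq\sup R_0$.

The function $(t,x)\mapsto R_{ta}(x)$ on $[0,1]\times\R$ is continuous and decays uniformly as $|x|\to\infty$. By assumption, it attains its maximum at some point $(t,x)$ with $t>0$. The vector $a'=ta-x$ is not scalar and satisfies
$$
R_{a'}(0)=\sup R_{a'}\geq\sup R_0 .
$$
By Lemma~\ref{L:near}, $d(a')\to0$. Thus Lemma~\ref{L:contract} applies for large $n$, and gives $R_{sa'}(0)>R_{a'}(0)$ for some $s\in(0,1)$. But $R_{sa'}(0)=R_{sta}(sx)$, which contradicts the choice of $(t,x)$.
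\end{proof}

\section{Sonin's argument for real and quaternion matrices}\label{S:6}

It remains to find the maxima of $R_0$. For $\beta=2$, this is \cite[Theorem~3.4]{KV} and its proof. For $\beta=1$ and $4$, we also use Sonin's monotone quantity, which appears here in the derivative of the one-point function.

Let $\psi_k$ be the $L^2$-normalized Hermite functions, so that $\psi_k''=(x^2-2k-1)\psi_k$. Fix $m$ and write $\psi=\psi_{m-1}$ and $I=\int_\R\psi$. From \cite{Mehta}, the one-point function of the $m\times m$ GOE is
$$
\rho_m=\sum_{k<m}\psi_k^2+\sqrt{\tfrac m2}\,\psi\,\Psi_m,\qquad
\Psi_m(x)=\tfrac12\int\operatorname{sgn}(x-t)\psi_m(t)\,dt+\sqrt{\tfrac2m}\,\frac{1_{m\text{ odd}}}{I}.
$$
The one-point function of the $n\times n$ GSE is given by
\begin{equation}\label{GSE}
2\sqrt2\,R_0(\sqrt2\,x)=\rho_m(x)-\psi(x)/I\qtq{with}m=2n+1.
\end{equation}
Put $Q(x)=2m-1-x^2$ and $S=\psi^2+(\psi')^2/Q$. For $0\leq x\leq\sqrt m$,
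\begin{equation}\label{Sonin}
0\leq S'=2x(\psi')^2/Q^2\leq2xS/Q,\qtq{and so}S(x)\asymp S(0)\asymp m^{-1/2}.
\end{equation}
The size of $S(0)$ follows from $\psi_{2l}(0)^2=\pi^{-1/2}4^{-l}\binom{2l}l$ and $\psi_k'(0)=\sqrt{2k}\,\psi_{k-1}(0)$.

\begin{lmm}\label{L:GOE}
For large $m$, we have $\rho_m'<0$ on $(0,\sqrt m]$. If $m$ is odd, then $\rho_m'(x)\leq-cx/\sqrt m$ there, for some absolute $c>0$.
\end{lmm}

\begin{proof}
Let $Y=\psi+\sqrt{2m}\,\Psi_m$. From $\sqrt{2m}\,\psi_m=x\psi-\psi'$ and $(\sum_{k<m}\psi_k^2)'=-\sqrt{2m}\,\psi_m\psi$, we find that
$$
Y'=x\psi\qtq{and}2\rho_m'=\psi'Y-x\psi^2 .
$$
Substituting $\psi=-\psi''/Q$ in $Y'$ and integrating by parts gives
\begin{equation}\label{rho'}
2\rho_m'(x)=-xS(x)+\psi'(x)\Bigl[Y(0)+\int_0^xh\psi'\Bigr]\qtq{where}h=(x/Q)'.
\end{equation}

If $m$ is even, then $Y(0)=0$ by parity. If $m=2l+1$, we write $Y(0)=y_l\psi(0)$. The relation $\psi_k'=\sqrt{k/2}\,\psi_{k-1}-\sqrt{(k+1)/2}\,\psi_{k+1}$ yields $\sqrt{2m}\,\Psi_m=-2\psi+\sqrt{2(m-1)}\,\Psi_{m-2}$. Evaluating this at zero,
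$$
1+y_l=\tfrac{2l}{2l-1}(1-y_{l-1}),\qquad y_0=\sqrt2-1 .
$$
One checks directly that the solution is
$$
y_l=\int_0^\pi\frac{\sin^2u\,\cos^{2l}u}{1+\cos^2u}\,du\Big/\int_0^\pi\cos^{2l}u\,du=\frac{1+o(1)}{2m}.
$$

On $[0,\sqrt m]$, the function $h$ is positive, increasing, and $O(1/m)$. By the second mean value theorem and \eqref{Sonin}, the bracket in \eqref{rho'} is $O(\sqrt S/m)$. Thus $2\rho_m'=-S\,[x+O(m^{-1/2})]$, which proves both claims for $x\geq C/\sqrt m$.

For smaller $x$, put $k=\sqrt{2m-1}$. By the differential equation for $\psi$, the function $\psi(t/k)/\sqrt{S(0)}$ is $\pm\sin t+o(1)$ for even $m$ and $\pm\cos t+o(1)$ for odd $m$. This holds with all derivatives on compact sets. In the same sense, \eqref{rho'} gives
\begin{equation}\label{limit}
\frac{2k}{S(0)}\,\rho_m'(t/k)=-t+(-1)^m\sin t\cos t+o(1).
\end{equation}
The main term is negative for $t>0$. For odd $m$, its derivative at zero is negative, and we are done. For even $m$, its third derivative at zero is negative. In this case $\rho_m'$ vanishes to third order at zero, because it is odd and
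$$
2\rho_m''=-Q\psi Y-\psi^2-x\psi\psi'
$$
vanishes at $x=0$. So $\rho_m'<0$ in this case as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:classical}]
By Theorem~\ref{T:main}, it suffices to locate the global maxima of the even function $R_0$ for $\beta=1$ and $\beta=4$. Lemma~\ref{L:near}, applied to scalar $a$, shows that they occur at $|x|=o(\sqrt n)$.

For $\beta=1$, Lemma~\ref{L:GOE} shows that zero is the only maximum. Thus $R_a(x)\leq R_0(0)$ for all $a$ and $x$, which gives \eqref{Wegner}. Sharpness follows by taking $A=0$ and $\eps\to0$.

For $\beta=4$, let $\sigma=\rho_m-\psi/I$ with $m=2n+1$, as in \eqref{GSE}. Here $\psi(0)$ has sign $(-1)^n$. As $\psi$ is an eigenfunction of the Fourier transform, $I=\sqrt{2\pi}\,|\psi(0)|=\sqrt{2\pi S(0)}$. On $[0,\sqrt m]$,
$$
\sigma\leq\rho_m+\sqrt S/I,
$$
with equality wherever $\psi'=0$ and $\psi<0$. By Lemma~\ref{L:GOE} and \eqref{Sonin}, the derivative of the right side is at most $-cx/\sqrt m+Cx/m$. So this envelope is strictly decreasing for large $m$.

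If $n$ is odd, then equality holds at $x=0$, which is therefore the only maximum. If $n$ is even, then equality first holds at a point $x_1=(\pi+o(1))/k$, where $k=\sqrt{2m-1}$. All maxima therefore lie in $[-x_1,x_1]$. By \eqref{limit},
$$
\sigma(t/k)-\rho_m(0)\longrightarrow-(2\pi)^{-1/2}\cos t
$$
in $C^2$ on compact sets. Hence $\sigma$ has exactly one maximizer in $[0,x_1]$, and it is asymptotic to $\pi/k$. This proves the conjecture in this case, with $x_{n,4}\sim\pi/\sqrt{2n}$.
\end{proof}

Two parts of Conjecture~\ref{C} are not addressed here. We have not treated $n<n_0$, nor estimated $n_0$. For $\beta\notin\{1,2,4\}$ and $n\geq n_0$, Theorem~\ref{T:main} reduces the conjecture to locating the maximum of the one-point function of the Gaussian $\beta$-ensemble, which we have not done.

\end{document}
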